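# BallotGSI: Instance-Optimal Sampling with Guaranteed Accuracy for Test-Time LLM Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Guided speculative inference (GSI) approximates a reward-tilted base model by selecting among responses from a cheaper draft model. Exponential-noise Best-of-$n$ (Liu, Wan, and Gündüz 2026) makes this selection converge geometrically, but its rate and its clipping bias depend on quantities that the user does not know. We determine the cost of guaranteeing total variation error $\varepsilon$ without such knowledge. We introduce *ballot sampling*, which meets the guarantee on every instance without an envelope, a clipping level, or a moment assumption. With constant rewards, the task is approximate rejection sampling from a normalized likelihood ratio, and our sampler is **within one draft of optimal** in expectation, for every pair of distributions and every $\varepsilon$. With general rewards, it is optimal up to a factor that tends to one as $\varepsilon\to0$ whenever the two models differ. The optimal cost is then asymptotic to $\chi^2/(2\varepsilon Z^2)$, where $\chi^2$ is the divergence of the base model from the draft model and $Z$ normalizes the tilt. Hence no data-driven choice of budget or clipping level turns geometric convergence into a guarantee at logarithmic cost. Finally, we allow generation from the base model. We give a fallback scheme that is optimal up to absolute constants in cost and accuracy, and we find the exact asymptotic trade-off between draft and base generations.

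## 1 Introduction

Inference-time alignment steers a large language model (LLM) toward high-reward responses while leaving its parameters unchanged. The usual target is the exponential tilt of the model, which maximizes KL-regularized reward. Best-of-$n$ sampling (Stiennon et al. 2020) and its soft version (Verdun et al. 2025) pursue this goal by choosing one of $n$ candidates. GSI (Geuter, Mroueh, and Alvarez-Melis 2026) generates the candidates with a small draft model and corrects their scores by a likelihood ratio. It generates from the base model only as a fallback.

Liu, Wan, and Gündüz (2026) introduced ExpBoN, which selects with exponential noise and converges geometrically in $n$, and they combined it with GSI. Shin, Pang, and Jun (2026) studied the same rule under the name *uniform race*. They showed that it satisfies the error bound of rejection sampling with the best threshold.

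Two difficulties remain. First, the budget that achieves a given error depends on responses that may never be drawn, so the user cannot tell whether $n$ is large enough. Second, the likelihood ratio has no known upper bound. Liu, Wan, and Gündüz clip it at an empirical quantile, which leaves a bias that does not decrease with $n$.

The theory of approximate rejection sampling has the same limitation. Block and Polyanskiy (2023) and Flamich and Wells (2024) choose the budget from a divergence that must be supplied in advance. For example, $\widetilde O(\chi^2/\varepsilon)$ proposals suffice, and the lower bounds of Block and Polyanskiy match up to logarithmic factors for worst-case pairs. Uniform race has error at most $2(1+\chi^2)/(en)$, but choosing $n$ from this bound again requires $\chi^2$.

In this paper, we require accuracy on *every* instance and ask how cheap a sampler can then be on a *given* instance. This is the fixed-confidence viewpoint of sequential estimation and bandit identification (Dagum et al. 2000; Garivier and Kaufmann 2016). Our answer uses a feature of GSI that self-normalized rules discard: the likelihood ratio of two language models has mean exactly one.

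Our stopping rule adapts the random-walk *extra head scheme* of Liggett (2002) and Holroyd and Peres (2005, Proposition 6). It coincides with that scheme for $\varepsilon=0$, constant reward, and a ratio with a single nonzero value. Mörters and Redl (2016) extended the scheme to Markov chains and proved it optimal among nonnegative shifts that preserve the law of the surrounding process. Those shifts have infinite mean. We give the walk a reward-dependent drift, which makes its cost finite, and we prove optimality among *all* accurate samplers. Regenerative rejection sampling (Bozzi 2026) also accumulates weights, but stops at a fixed level chosen by the user.

Our contributions are the following.

- We introduce ballot sampling and derive its exact output law. On every instance, this law is at most $1/(1-\varepsilon)$ times the tilted target.
- We prove a matching nonasymptotic lower bound for each individual instance. For constant rewards, it determines the optimal expected number of drafts to within one.
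- We add a base-model fallback, giving BallotGSI, whose guarantee covers the whole procedure. We also determine the asymptotic trade-off between the two kinds of generation.

## 2 Selection with a Ballot Rule

Fix a prompt or reasoning state, and let $\mathcal Y$ be the countably infinite set of responses. An *instance* consists of a draft policy $\pi_S$, a base policy $\pi_B\ll\pi_S$, and a reward $r:\mathcal Y\to(-\infty,R]$. The reward bound $R$ and the inverse temperature $\beta>0$ are known. We write $\mathbb E_S$ and $\mathbb E_B$ for expectations over one response from the respective policy. Define

$$
w:=\frac{\pi_B}{\pi_S},\qquad a:=e^{\beta(r-R)},\qquad Z:=\mathbb E_B[a],\qquad \chi^2:=\mathbb E_S[(w-1)^2]\in[0,\infty].
$$

The target is $\pi^\star(y):=\pi_B(y)a(y)/Z$.

A *sampler* is a randomized procedure that adaptively requests independent responses from $\pi_S$ or $\pi_B$. Each response $Y$ arrives with its two GSI scores, $w(Y)$ and $r(Y)$. The sampler may return any element of $\mathcal Y$. Let $N$ and $B$ count its draft and base requests. We call it *draft-only* if it never requests a base response.

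For $\varepsilon\in(0,1)$, a sampler is **$\varepsilon$-accurate** if, on every instance, it halts almost surely and its output law is within total variation (TV) distance $\varepsilon$ of $\pi^\star$.

Our sampler uses a slightly inflated weight and an acceptance probability:

$$
v:=w\Big(1+\frac{\varepsilon a}{1-\varepsilon}\Big),\qquad \alpha:=\frac{a}{1-\varepsilon+\varepsilon a}\in(0,1].
$$

> **Ballot Sampling**
>
> 1. Draw a level $\ell\sim\mathrm{Unif}(0,1)$.
> 2. Draw $Y\sim\pi_S$.
> 3. If $v(Y)\le\ell$, set $\ell\leftarrow\ell+1-v(Y)$ and go to Step 2.
> 4. Return $Y$ with probability $\alpha(Y)$. Otherwise go to Step 1.

We call Steps 1–3 a *round*, and we say that the round *selects* its last draft. The level rises when the observed weights average less than one, which is evidence that base probability lies on responses not yet seen.

The *lazy* version returns a single draft immediately with probability $\varepsilon$ and otherwise runs ballot sampling. When $r\equiv R$, so that $\pi^\star=\pi_B$, it has a one-line description. Draw $U\sim\mathrm{Unif}(0,1)$ and return $Y_N$, where

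$$
N=\min\{n\ge1:\ w(Y_1)+\dots+w(Y_n)+U>(1-\varepsilon)n\}.\tag{1}
$$

Drafts can be generated and scored in parallel batches of sizes $1,2,4,\dots$. This preserves the output law, at most doubles the number of drafts, and uses at most $1+\log_2N$ batches.

## 3 Theoretic Guarantees

The cost of both our sampler and its competitors is governed by

$$
\Lambda_\varepsilon:=\inf\big\{t>0:\ \mathbb E_S\big[e^{(1-v)/t}\big]\le1\big\}.
$$

This quantity is always finite. Indeed, $1-v\le1$ and

$$
\mathbb E_S[v]=1+\theta,\qquad \theta:=\frac{\varepsilon Z}{1-\varepsilon}>0.
$$

If $v\ge1$ almost surely, then $\Lambda_\varepsilon=0$. Otherwise, by convexity, $1/\Lambda_\varepsilon$ is the unique positive root $s$ of $\mathbb E_S[e^{s(1-v)}]=1$. This root is the Lundberg exponent of ruin theory, and $\Lambda_\varepsilon$ is the riskiness index of $v-1$ in the sense of Aumann and Serrano (2008).

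### 3.1 Exact Decomposition and Accuracy

For i.i.d. drafts $Y_1,Y_2,\dots$, set

$$
D_n:=\sum_{i=1}^n\big(1-v(Y_i)\big),\qquad M:=\sup_{n\ge0}D_n.
$$

**Theorem 3.1 (Exact Output Law).** *On every instance, ballot sampling has output law*

$$
\widetilde\pi(y)=\frac1p\,\pi_S(y)\,\alpha(y)\,\mathbb E\big[\min\{v(y),\,1+M\}\big],
$$

*where the normalizing constant satisfies $p\ge Z$. There is a distribution $Q$ such that*

$$
\pi^\star=(1-\varepsilon)\widetilde\pi+\varepsilon Q.\tag{2}
$$

*Consequently, ballot sampling and its lazy version are $\varepsilon$-accurate, and $D_{\mathrm{KL}}(\widetilde\pi\Vert\pi^\star)\le-\log(1-\varepsilon)$. The cost of ballot sampling satisfies*

$$
\mathbb E[N]=\frac{1+\mathbb E[M]}{p}\le\frac{1+\Lambda_\varepsilon}{Z}.
$$

The output is distributed as if the weights were clipped at the random level $1+M$. The sampler never computes this level, whose law adjusts to the instance so that (2) holds.

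### 3.2 Instance Optimality

For a given instance, let $N_\varepsilon^\star$ be the infimum of $\mathbb E[N]$ over all $\varepsilon$-accurate draft-only samplers. A competitor may be designed for this particular instance, provided that it remains accurate on the others.

**Theorem 3.2 (Optimal Cost).** *The following hold for every instance and every $\varepsilon\in(0,1)$.*

*(a) For general rewards,*

$$
\frac{(1-\varepsilon)^2}{1+\varepsilon}\cdot\frac{\Lambda_\varepsilon-1}{Z}\ \le\ N_\varepsilon^\star\ \le\ \frac{\Lambda_\varepsilon+1}{Z}.
$$

*(b) Suppose $r\equiv R$, and let*

$$
\Gamma_\varepsilon:=(1-\varepsilon)\Lambda_\varepsilon=\inf\big\{t>0:\ \mathbb E_S\big[e^{(1-\varepsilon-w)/t}\big]\le1\big\}.
$$

*Then*

$$
\Gamma_\varepsilon\ \le\ N_\varepsilon^\star\ \le\ \Gamma_\varepsilon+1.
$$

*Rule (1) has $\mathbb E[N]\le1+\min\{\Gamma_\varepsilon,\ \chi^2/(2\varepsilon)\}$. The lower bound also holds for samplers that are accurate only on instances with $r\equiv R$.*

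The lower bound compares the instance with one in which large weights are slightly rarer. The base probability freed by this change is placed on a response that the draft model almost never produces. An accurate sampler must then continue indefinitely with a certain probability. Lemma A.4 converts this probability into a cost on the original instance.

**Corollary 3.3.** *If $\pi_B\ne\pi_S$, then the cost of ballot sampling divided by $N_\varepsilon^\star$ tends to one as $\varepsilon\to0$. Moreover,*

$$
\lim_{\varepsilon\to0}\ \varepsilon N_\varepsilon^\star=\frac{\chi^2}{2Z^2}\in(0,\infty].
$$

This applies even when $w$ is bounded, in which case unclipped ExpBoN reaches error $\varepsilon$ with $n=O(\log(1/\varepsilon))$. Any procedure that chooses $n$ or a clipping level from the observed scores is itself a sampler. It therefore either fails on some instance or pays the cost in Theorem 3.2, counting its calibration drafts.

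An LLM also reveals $\pi_S(Y)$ and $\pi_B(Y)$ separately. On a small alphabet this helps, because a sampler can add up the probabilities it has seen. It does not help when individual responses are unlikely. To make this precise, let a *$k$-fold refinement* of a finitely supported instance replace each response by $k$ responses, each with the same reward and a $1/k$ share of both probabilities. Refinement preserves $Z$, $\chi^2$, and $\Lambda_\varepsilon$.

**Proposition 3.4.** *Fix a finitely supported instance and $\delta>0$. Consider an $\varepsilon$-accurate draft-only sampler that also observes $\pi_S(Y)$ and $\pi_B(Y)$. For all large $k$, there is a $k$-fold refinement on which its expected cost is at least the lower bound of Theorem 3.2 minus $\delta$.*

**Numerical Example.** We take the reference and tilted distributions from the example of Liu, Wan, and Gündüz (2026) as our two policies:

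$$
\pi_S=(0.75,0.20,0.05),\qquad \pi_B=(0.591233,0.211972,0.196795).
$$

Let $r\equiv R$. Then $\chi^2\approx0.465$, and $\Gamma_\varepsilon\approx231.7$ at $\varepsilon=10^{-3}$. The optimal cost is therefore between $231$ and $233$ drafts.

A user who knew $\max w$ could instead run ExpBoN with $n=24$. The scores alone cannot justify stopping so early. If the draft probabilities become approximately $(0.7507,0.1999,0.0494)$ and the three ratios stay fixed, then base mass $0.002$ is left for an unseen response.

## 4 Ballot Sampling with GSI

The quantity $\Lambda_\varepsilon$ can be very large when the draft model covers the base model poorly. As in GSI, the remedy is to fall back on the base model. Suppose a scored draft costs $1$ and a scored base generation costs $\kappa\ge1$. Rejection sampling from $\pi_B$ with acceptance probability $a$ is exact and costs $\kappa/Z$. We would like to match the cheaper of the two options without knowing $\Lambda_\varepsilon$.

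Abandoning a long round would bias the output, because long rounds tend to select large weights. Instead, whenever the level exceeds $\kappa$, we use the base model to end the round or to supply its next level.

> **Algorithm 1: BallotGSI**
>
> **Input:** policies $\pi_S,\pi_B$; reward $r$; parameters $\beta,R,\varepsilon$; cost ratio $\kappa$.
>
> 1. Draw $\ell\sim\mathrm{Unif}(0,1)$.
> 2. If $\ell\le\kappa$, draw $Y\sim\pi_S$ and set $t\leftarrow\ell-v(Y)$.
> 3. Otherwise, *fall back*. Draw $Y\sim\pi_B$ repeatedly, keeping each draw with probability $1-\varepsilon+\varepsilon a(Y)$, until one is kept. Draw $U\sim\mathrm{Unif}(0,1)$ and set $t\leftarrow\kappa-Uv(Y)$.
> 4. If $t\ge0$, set $\ell\leftarrow t+1$ and go to Step 2.
> 5. Return $Y$ with probability $\alpha(Y)$. Otherwise go to Step 1.

**Theorem 4.1 (Cost with Fallback).** *Let $\varepsilon\le1/3$ and $\kappa\ge1$. On every instance, the output law of BallotGSI satisfies (2), and*

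$$
\mathbb E[N+\kappa B]\le\frac{4\min\{1+\Lambda_\varepsilon,\ \kappa\}}{Z}.
$$

*Conversely, on every instance, every $(\varepsilon/100)$-accurate sampler satisfies*

$$
\mathbb E[N+\kappa B]\ge\frac{\min\{1+\Lambda_\varepsilon,\ \kappa\}}{16Z}.
$$

We have not optimized these constants. For small $\varepsilon$, the trade-off can be found exactly. Let $N_\varepsilon^\star(b)$ be the infimum of $\mathbb E[N]$ over the $\varepsilon$-accurate samplers that have $\mathbb E[B]\le b/Z$ on the given instance. Thus $b$ measures base generations relative to rejection sampling from $\pi_B$.

**Theorem 4.2 (Draft–Base Trade-off).** *If $\pi_B\ne\pi_S$ and $0\le b<1$, then*

$$
\lim_{\varepsilon\to0}\ \varepsilon N_\varepsilon^\star(b)=\frac{(1-b)^2\chi^2}{2Z^2}.
$$

*The limit is attained by running rejection sampling from $\pi_B$ with probability $b$, and otherwise running ballot sampling with accuracy $\varepsilon/(1-b)$.*

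When $\chi^2<\infty$, a coin tossed before any draft is seen is therefore as good, to first order, as any fallback gate based on rewards and likelihood ratios.

## 5 Conclusion and Future Work

We determined the expected number of drafts needed to sample a reward-tilted model with guaranteed accuracy. One exponential-moment equation gives the answer on every instance, and a simple stopping rule attains it. The answer grows at least as fast as $1/\varepsilon$ whenever the two models differ, even if the error of ExpBoN decays geometrically.

Our results are theoretical, and we have not evaluated the samplers on LLM benchmarks. The lower bounds concern distributional accuracy from response-level scores. They do not cover samplers that are given a valid envelope, or that use the full next-token distributions as speculative decoding does (Leviathan, Kalman, and Matias 2023). Determining the instance-wise cost with token-level access is a natural next problem. Another is to find the exact draft–base trade-off when $\chi^2=\infty$.

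## Appendices

### A.1 Proofs for Section 3.1

The first lemma uses time reversal of a random walk (Feller 1971, Section XII.2). Its last identity is a form of the ballot theorem (Takács 1967).

**Lemma A.1.** *Run one round on i.i.d. drafts from an arbitrary distribution $\mu\ll\pi_S$, keeping the function $v$ fixed. Let $T\le\infty$ be the number of drafts used. Then*

$$
\mathbb E[T]=1+\mathbb E[M],\qquad \Pr(T<\infty,\ Y_T=y)=\mu(y)\,\mathbb E\big[\min\{v(y),1+M\}\big].
$$

*If $\mathbb E_\mu[v]<1$, then*

$$
\mathbb E\Big[\big(\inf_{k\ge1}D_k\big)_+\Big]=1-\mathbb E_\mu[v].\tag{3}
$$

*Proof.* Let $\ell_1$ be the initial level. We have $T>n$ exactly when $\ell_1+D_k\ge1$ for $1\le k\le n$. In that case, draft $n+1$ is compared with the level $t=\ell_1+D_n$.

Fix the drafts and change variables from $\ell_1$ to $t$. Put $D_j':=D_n-D_{n-j}$. The conditions $T>n$ and $\ell_1<1$ become

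$$
1+D_j'\le t\quad(0\le j<n),\qquad 1+D_n'>t.
$$

The remaining condition $\ell_1>0$ reads $t>D_n'$. For $n=0$, it says $t>0$. For $n\ge1$, it is automatic except at one value of $t$, because $D_n'\le1+D_{n-1}'\le t$.

The reversed walk has the same law as the original one. With $\tau_t:=\min\{j\ge0:1+D_j>t\}$, every nonnegative measurable $g$ therefore satisfies

$$
\mathbb E\big[g(\ell_1+D_n);\ T>n\big]=\int_0^\infty g(t)\Pr(\tau_t=n)\,dt.
$$

Summing over $n\ge0$ gives $\int_0^\infty g(t)\Pr(1+M>t)\,dt$. The choice $g=1$ yields $\mathbb E[T]$. The choice $g(t)=\mu(y)\mathbf 1\{t<v(y)\}$ yields the selection law.

If $\mathbb E_\mu[v]<1$, then $M=\infty$ almost surely. Summing the selection law over $y$ gives $\Pr(T=\infty)=1-\mathbb E_\mu[v]$. Also, $T=\infty$ exactly when $1-\ell_1\le\inf_{k\ge1}D_k$, and this infimum is at most $1$. This proves (3). ∎

**Lemma A.2.** *Suppose a round halts almost surely and selects each $y$ with probability at most $\pi_S(y)v(y)$. Repeat independent rounds until a selection is accepted, where $y$ is accepted with probability $\alpha(y)$. Then each round succeeds with probability $p\ge Z$, and the output law is at most $\pi^\star/(1-\varepsilon)$. The expected total cost is $1/p$ times that of one round.*

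*Proof.* The definitions give

$$
v(1-\alpha)=w(1-a),\qquad v\alpha=\frac{wa}{1-\varepsilon}.
$$

The first identity shows that $1-p\le\mathbb E_S[w(1-a)]=1-Z$. By the second, the output equals $y$ with probability at most $\pi_B(y)a(y)/((1-\varepsilon)p)\le\pi^\star(y)/(1-\varepsilon)$. The cost formula is Wald's identity. ∎

#### Proof of Theorem 3.1

If $\Lambda_\varepsilon=0$, then $M=0$. Otherwise $e^{D_n/\Lambda_\varepsilon}$ is a nonnegative martingale starting at $1$, and the maximal inequality gives $\Pr(M>t)\le e^{-t/\Lambda_\varepsilon}$. In both cases $\mathbb E[M]\le\Lambda_\varepsilon$, so a round halts almost surely by Lemma A.1.

Lemmas A.1 and A.2 now give the output law, the cost, and $(1-\varepsilon)\widetilde\pi\le\pi^\star$. This inequality implies (2) and the TV and KL bounds. The lazy version has law $(1-\varepsilon)\widetilde\pi+\varepsilon\pi_S$. By (2), its distance from $\pi^\star$ is $\varepsilon\,\mathrm{TV}(\pi_S,Q)\le\varepsilon$. ∎

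### A.2 Proofs for Section 3.2

For a function $L:\mathcal Y\to(0,\infty)$, define

$$
\Delta_L:=1-\mathbb E_B[L],\qquad Z_L:=\mathbb E_B[aL].
$$

**Lemma A.3 (Hidden Response).** *Suppose $\mathbb E_S[L]\le1$ and $\Delta_L>0$. Run an $\varepsilon$-accurate sampler on the given instance, and let $\Pi$ be the product of $L(Y)$ over all draft and base responses that it receives. Then*

$$
1-\mathbb E[\Pi]\ge\frac{\Delta_L}{\Delta_L+Z_L}-\varepsilon.
$$

*Proof.* Fix a finite set $F\subset\mathcal Y$, a response $y^*\notin F$, and $\eta\in(0,1)$. Define a second instance by setting, on $F$,

$$
\pi_S'=(1-\eta)L\pi_S,\qquad \pi_B'=(1-\eta)L\pi_B,\qquad r'=r.
$$

Both policies have positive mass left over. Place it on $y^*$ and set $r'(y^*)=R$.

Responses in $F$ have the same scores in both instances. The sampler therefore makes the same decisions on any transcript that consists of such responses. Let $A_F$ be the event that it sees only elements of $F$ and returns an element of $F$. Comparing transcript probabilities, and using accuracy on the second instance, gives

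$$
\mathbb E\big[(1-\eta)^{N+B}\,\Pi;\ A_F\big]=\Pr{}'(A_F)\le(\pi')^\star(F)+\varepsilon.
$$

Let $\eta\downarrow0$ and then $F\uparrow\mathcal Y$. The left side increases to $\mathbb E[\Pi]$, and $(\pi')^\star(F)\to Z_L/(Z_L+\Delta_L)$. ∎

If $r\equiv R$, the second instance can also be taken to have $r'\equiv R$.

The next lemma yields the sharp constant. Its use of a running minimum was suggested by the prevailing-charge argument of Weber (1992).

**Lemma A.4 (Cost of Not Stopping).** *Let the drafts be i.i.d. from $\mu$, with $d:=1-\mathbb E_\mu[v]>0$. Every randomized stopping time $N\le\infty$ and every $s>0$ satisfy*

$$
\mathbb E\Big[\sum_{0\le n<N}e^{-sD_n}\Big]\ge\frac{\Pr(N=\infty)}{sd}.
$$

*Proof.* Since $D_n\to\infty$ almost surely, the future minimum $J_n:=\min_{k\ge n}D_k$ is finite and increases to infinity. Also $J_0\le0$. Its increments are

$$
J_{n+1}-J_n=\Big(\min_{k>n}(D_k-D_n)\Big)_+.
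$$

This variable is independent of the first $n$ drafts and of the sampler's randomness. By (3), its mean is $d$. Whenever it is positive, $J_n=D_n$. Hence

$$
d\,\mathbb E\Big[\sum_{n<N}e^{-sD_n}\Big]=\mathbb E\Big[\sum_{n<N}e^{-sJ_n}(J_{n+1}-J_n)\Big].
$$

The sum on the right is nonnegative. On $\{N=\infty\}$, it is at least $\int_{J_0}^\infty e^{-st}\,dt\ge1/s$. ∎

#### Proof of Theorem 3.2

*Upper bounds.* The upper bound in (a) follows from Theorem 3.1.

In (b), we have $v=w/(1-\varepsilon)$ and $\alpha=Z=1$. If $U>1-\varepsilon$, rule (1) stops at once. Conditional on $U<1-\varepsilon$, it runs a round with $\ell_1=1-U/(1-\varepsilon)$. It is thus the lazy sampler, and

$$
\mathbb E[N]=1+(1-\varepsilon)\mathbb E[M]\le1+\Gamma_\varepsilon.
$$

Kingman (1962) showed that a random walk started at zero, with step mean $-\theta<0$ and step variance $\sigma^2$, has expected supremum at most $\sigma^2/(2\theta)$. Here $\sigma^2=\chi^2/(1-\varepsilon)^2$ and $\theta=\varepsilon/(1-\varepsilon)$. Therefore $\mathbb E[N]\le1+\chi^2/(2\varepsilon)$.

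*Lower bounds.* We may assume $\Lambda_\varepsilon>0$. Set

$$
s:=1/\Lambda_\varepsilon,\qquad L:=e^{s(1-v)}.
$$

Then $L\pi_S$ is a probability distribution. Write $\Pr_L$ and $\mathbb E_L$ for the experiment in which the sampler receives drafts from $L\pi_S$, carrying their original scores.

Let $d:=\mathbb E_S[(1-v)L]$. This is the derivative at $s$ of the strictly convex function $t\mapsto\mathbb E_S[e^{t(1-v)}]$, which equals $1$ at both $0$ and $s$. Hence $d>0$. The definition of $v$ gives

$$
d=\Delta_L-\frac{\varepsilon}{1-\varepsilon}Z_L,\tag{4}
$$

so $\Delta_L>0$ as well.

For a draft-only sampler, $\mathbb E[\Pi]=\Pr_L(N<\infty)$. Lemma A.3 and (4) therefore imply

$$
\Pr{}_L(N=\infty)\ge\frac{\Delta_L}{\Delta_L+Z_L}-\varepsilon=\frac{(1-\varepsilon)d}{\Delta_L+Z_L}.\tag{5}
$$

A change of measure gives $\Pr(N>n)=\mathbb E_L[e^{-sD_n};N>n]$. Summing over $n$ and applying Lemma A.4 and (5), we obtain

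$$
\mathbb E[N]\ge\frac{\Pr_L(N=\infty)}{sd}\ge\frac{(1-\varepsilon)\Lambda_\varepsilon}{\Delta_L+Z_L}.\tag{6}
$$

If $r\equiv R$, then $\Delta_L+Z_L=1$, which proves (b).

For (a), we bound the denominator. Put $u:=s(1-v)\le s$. Since $\mathbb E_S[e^u]=1$,

$$
sd=\mathbb E_S[ue^u-e^u+1]=\mathbb E_S\Big[u^2\int_0^1te^{tu}\,dt\Big],
$$

$$
s\theta=\mathbb E_S[e^u-1-u]=\mathbb E_S\Big[u^2\int_0^1(1-t)e^{tu}\,dt\Big].\tag{7}
$$

For $u\le0$, the first integral is at most the second, because $e^{tu}$ is nonincreasing in $t$. For $0<u\le s$, the first is at most $e^s/2$ and the second is at least $1/2$. Thus $d\le e^s\theta$. Also $L\le e^s$ gives $Z_L\le e^sZ$. By (4),

$$
\Delta_L+Z_L=d+\frac{Z_L}{1-\varepsilon}\le e^sZ\,\frac{1+\varepsilon}{1-\varepsilon}.
$$

Substituting into (6) and using $\Lambda_\varepsilon e^{-s}\ge\Lambda_\varepsilon-1$ proves (a). ∎

#### Proof of Corollary 3.3

Fix $t>0$. As $\varepsilon\to0$, bounded convergence gives $\mathbb E_S[e^{t(1-v)}]\to\mathbb E_S[e^{t(1-w)}]$. The limit exceeds $1$ by Jensen's inequality, since $w$ is nonconstant with mean $1$. Hence $\Lambda_\varepsilon>1/t$ for small $\varepsilon$. It follows that $\Lambda_\varepsilon\to\infty$, and Theorems 3.1 and 3.2(a) give the first claim.

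By (7),

$$
\theta\Lambda_\varepsilon=\mathbb E_S\Big[(1-v)^2\int_0^1(1-t)e^{t(1-v)/\Lambda_\varepsilon}\,dt\Big].
$$

The expression inside the expectation tends pointwise to $(1-w)^2/2$. For small $\varepsilon$, it is at most $(1+2w)^2$. Thus $\theta\Lambda_\varepsilon\to\chi^2/2$, by dominated convergence if $\chi^2<\infty$ and by Fatou's lemma otherwise. The result follows from $\theta\sim\varepsilon Z$ and $N_\varepsilon^\star\sim\Lambda_\varepsilon/Z$. ∎

#### Proof of Proposition 3.4

Assume $\Lambda_\varepsilon>0$, and take $L$ as in the proof of Theorem 3.2. Call the original responses *types*. Label the refinement uniformly at random, without replacement, from a fixed set of $k^2$ responses. It suffices to bound the limit inferior of the cost averaged over labelings.

Let $c_k(j_1,\dots,j_n)$ be the probability that $N>n$ when the first $n$ drafts have these types and distinct uniformly random labels. Pass to a subsequence that attains the limit inferior and along which $c_k$ converges pointwise to some $c$.

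Extending a sequence of types cannot increase $c$. Thus, with an independent uniform $U$,

$$
N^\circ:=\min\{n\ge0:\ U>c(j_1,\dots,j_n)\}
$$

is a randomized stopping time for the sequence of types. For fixed $n$, the probability of a repeated response tends to zero. By Fatou's lemma, the limit inferior of the average cost is at least $\mathbb E[N^\circ]$.

Now build a second instance with $\lceil kL(j)\rceil-1$ copies of each type $j$. Each copy has probabilities $\pi_S(j)/k$ and $\pi_B(j)/k$ and reward $r(j)$. Place the remaining masses on a response $y^*$ of reward $R$, and label all responses at random as before.

The draft probability of $y^*$ is positive and tends to zero. Its target probability tends to $\Delta_L/(\Delta_L+Z_L)$. The law of a draft's type tends to $L\pi_S$, and the same functions $c_k$ describe the sampler. For fixed $n$, the probability of returning $y^*$ within $n$ drafts tends to zero, because $y^*$ is unlikely to be drawn and its label is random. Accuracy therefore implies

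$$
\Pr{}_L(N^\circ>n)\ge\frac{\Delta_L}{\Delta_L+Z_L}-\varepsilon.
$$

Letting $n\to\infty$ gives (5) for $N^\circ$. The rest of the proof of Theorem 3.2 applies to any stopping time that satisfies (5). ∎

### A.3 Proofs for Section 4

Both converses use a standard change-of-measure step. Let $L$ satisfy the assumptions of Lemma A.3, with $\log L$ bounded. Consider an $\varepsilon_0$-accurate sampler, and assume $\mathbb E[N+B]<\infty$, since otherwise there is nothing to prove. The inequality $1-\Pi\le-\log\Pi$ and Wald's identity give

$$
\mathbb E[N]\,\mathbb E_S[-\log L]+\mathbb E[B]\,\mathbb E_B[-\log L]\ge\frac{\Delta_L}{\Delta_L+Z_L}-\varepsilon_0.\tag{8}
$$

We also use the following fact. If $g$ is a bounded, nondecreasing, $s$-Lipschitz function of $w$, then

$$
\operatorname{Var}_S(g)\le s\operatorname{Cov}_S(w,g).\tag{9}
$$

To see this, take the expectation of $(g-g')^2\le s(w-w')(g-g')$ for two independent drafts.

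#### Proof of Theorem 4.1

Write $m:=\min\{1+\Lambda_\varepsilon,\kappa\}$, and call Steps 1–4 of Algorithm 1 a round.

*Accuracy.* A fallback produces a response with law $v\pi_S/(1+\theta)$. It uses $1/((1-\varepsilon)(1+\theta))$ base generations in expectation.

All levels lie in $(0,\kappa+1]$. Let $\lambda$ be Lebesgue measure on this interval, and let $\iota$ be the uniform law on $(0,1)$. Let $K$ be the sub-Markov kernel that gives the next level after a draft step, with $K=0$ from levels above $\kappa$. Let $\nu$ be the subprobability law of the next level after a fallback.

For $0<t<\kappa$, the measure $\lambda K$ has density $\pi_S(v\le\kappa-t)$ at the level $t+1$. The measure $(1+\theta)\nu$ has density $\pi_S(v>\kappa-t)$ there. Therefore

$$
\iota+(1+\theta)\nu+\lambda K=\lambda.
$$

Set $G:=\sum_{n\ge0}K^n$. Iterating this identity yields

$$
\iota G+(1+\theta)\nu G\le\lambda.\tag{10}
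$$

Let $p_0$ and $p_1$ be the masses that $\iota G$ and $\nu G$ give to $(\kappa,\kappa+1]$. Thus $p_0$ is the probability of a first fallback in a round, and $p_1$ is the probability that a fallback is followed by another in the same round. By (10), $p_0+(1+\theta)p_1\le1$. The expected number of fallbacks in a round is therefore

$$
f=\frac{p_0}{1-p_1}\le\frac{(1+\theta)p_0}{\theta+p_0}\le1.\tag{11}
$$

The expected occupation measure of the levels in a round is $\iota G+f\nu G\le\lambda$. Hence the round halts almost surely. It selects $y$ with probability at most

$$
\pi_S(y)\min\{v(y),\kappa\}+\frac{f}{1+\theta}\,\pi_S(y)\big(v(y)-\kappa\big)_+\le\pi_S(y)v(y).
$$

Lemma A.2 now gives (2).

*Upper bound on the cost.* Consider a round without fallback, which has expected length at most $1+\Lambda_\varepsilon$. Its level exceeds $\kappa$ with probability $p_0$. From that point, the sum of $v-1$ over its remaining drafts exceeds $\kappa-1$. Wald's identity gives $p_0(\kappa-1)\le\theta(1+\Lambda_\varepsilon)$.

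With $x:=p_0/\theta$, it follows that $\kappa x\le1+\Lambda_\varepsilon+x\le(1+\Lambda_\varepsilon)(1+x)$. By (11),

$$
\frac{\kappa f}{1+\theta}\le\frac{\kappa x}{1+x}\le m.
$$

Before the first fallback, a round uses at most $m$ drafts in expectation, by (10) and comparison with the round without fallback. Afterwards it uses at most $\kappa f/(1+\theta)\le m$, again by (10). Its base generations cost at most $m/(1-\varepsilon)\le2m$ in expectation. Lemma A.2 gives a total of at most $4m/Z$.

*Lower bound when $\Lambda_\varepsilon<4$.* Apply (8) with $\varepsilon_0=\varepsilon/100$ and $L\equiv1-Z/2$. Then $-\log L\le Z$, and the right side of (8) is at least $1/3-1/300>5/16$. Since $m<5$ and $\kappa\ge1$, the claim follows.

*Lower bound when $\Lambda_\varepsilon\ge4$.* Set

$$
s:=1/\Lambda_\varepsilon\le\tfrac14,\qquad g:=\min\{1,sw\},\qquad c:=\operatorname{Cov}_S(w,g),\qquad \varphi(x):=x\min\{sx,1\}.
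$$

We first bound $c$ from below. Since $e^u-1-u\le\min\{u^2,|u|\}$ for $u\le1$, (7) gives $\theta\le\mathbb E_S[\varphi(|v-1|)]$. Note that $0\le v-w\le w/2$, because $\varepsilon\le1/3$.

If $w>2$, then $|v-1|\le2|w-1|$, so $\varphi(|v-1|)\le4\varphi(|w-1|)$. If $w\le2$, then

$$
\varphi(|v-1|)\le2s(w-1)^2+2s(v-w)^2\le2\varphi(|w-1|)+\tfrac12(v-w).
$$

As $\mathbb E_S[v-w]=\theta$, these bounds give $\mathbb E_S[\varphi(|w-1|)]\ge\theta/8$. Moreover, $g-s=\min\{1-s,\ s(w-1)\}$, so

$$
c=\mathbb E_S[(w-1)(g-s)]\ge\tfrac34\,\mathbb E_S[\varphi(|w-1|)]\ge\frac{\varepsilon Z}{12}.
$$

Take $L:=1+h$, where

$$
h:=\gamma\big(\mathbb E_S[g]-g\big),\qquad \gamma:=\frac{\varepsilon Z}{24c}\le\frac12.
$$

Then $|h|\le1/2$, $\mathbb E_S[h]=0$, and $\Delta_L=\gamma c=\varepsilon Z/24$. By (9), $\mathbb E_S[h^2]\le s\Delta_L/2$.

Let $w_0:=\mathbb E_S[g]/s\le1$. The function $-h$ has the sign of $w-w_0$, so $\mathbb E_S[|w-w_0||h|]=\Delta_L$. Using $w\le1+|w-w_0|$, we obtain

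$$
\mathbb E_B[h^2]\le\mathbb E_S[h^2]+\Delta_L/2\le\Delta_L.
$$

Since $-\log(1+h)\le-h+h^2$ for $|h|\le1/2$,

$$
\mathbb E_S[-\log L]\le s\Delta_L/2,\qquad \mathbb E_B[-\log L]\le2\Delta_L.
$$

Finally, $\Delta_L+Z_L\le2Z$. The right side of (8) is thus at least $\varepsilon/48-\varepsilon/100\ge\Delta_L/(4Z)$. Dividing (8) by $\Delta_L$ gives

$$
\frac{\mathbb E[N]}{2\Lambda_\varepsilon}+2\,\mathbb E[B]\ge\frac1{4Z}.
$$

Therefore $\mathbb E[N+\kappa B]\ge\min\{2\Lambda_\varepsilon,\kappa/2\}/(4Z)\ge m/(8Z)$. ∎

#### Proof of Theorem 4.2

For $\varepsilon<1-b$, the stated mixture is $\varepsilon$-accurate and satisfies

$$
\mathbb E[B]=\frac bZ,\qquad \mathbb E[N]\le\frac{(1-b)\big(1+\Lambda_{\varepsilon/(1-b)}\big)}{Z}.
$$

The proof of Corollary 3.3 shows that $\varepsilon\Lambda_\varepsilon\to\chi^2/(2Z)$. This gives the upper bound.

For the lower bound, fix $k\ge1$ and let $g:=\min\{w,k\}$. Then

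$$
c_k:=\operatorname{Cov}_S(w,g)=\mathbb E_S[(w-1)(g-1)]>0,
$$

and $c_k\uparrow\chi^2$ as $k\to\infty$. For small $\varepsilon$, apply (8) with $\varepsilon_0=\varepsilon$ and

$$
L:=1+\gamma\big(\mathbb E_S[g]-g\big),\qquad \gamma:=\frac{2\varepsilon Z}{(1-b)c_k}.
$$

Here $\Delta_L=\gamma c_k=2\varepsilon Z/(1-b)$ and $Z_L\to Z$. Since $g$ is bounded, Taylor expansion and (9) give

$$
\mathbb E_S[-\log L]\le(1+o(1))\frac{\gamma^2c_k}{2},\qquad \mathbb E_B[-\log L]=(1+o(1))\Delta_L.
$$

The error terms do not depend on the sampler. Using $\mathbb E[B]\le b/Z$ in (8), we obtain

$$
(1+o(1))\,\frac{2\varepsilon^2Z^2}{(1-b)^2c_k}\,\mathbb E[N]\ge\frac{(1-b)\Delta_L}{Z}-\varepsilon-o(\varepsilon)=\varepsilon-o(\varepsilon).
$$

Thus $\liminf_{\varepsilon\to0}\varepsilon N_\varepsilon^\star(b)\ge(1-b)^2c_k/(2Z^2)$. Letting $k\to\infty$ completes the proof. ∎
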